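# Tolerance of Decoupling Droop Control to Reactance Errors in Linearized Radial Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinated droop control can decouple the voltages of a radial network through the inverse of its sensitivity matrix. We ask how accurately the line reactances must be known for this to work. We use the linearized DistFlow model with known topology, positive service reactances and unclipped inverter commands. Let $\epsilon$ bound the relative reactance errors, let $g$ bound the loop gains, and set $\sigma=\epsilon g/(1+g)$. Line feeders of every length are robustly stable if and only if $\sigma\le1/\sqrt2$. A tree with Horton–Strahler number $s$ is robustly stable if $\sigma<3/(5\sqrt s)$ and can be destabilized if $\sigma\ge5/\sqrt s$. Robust stability means that, for all reactance values, the linearization is stable for all slopes and time constants, and the nonlinear loop is globally exponentially stable for equal time constants. A stronger condition on the errors gives contraction for unequal time constants. Voltage certificates are far less tolerant: on a stable line feeder with $N$ inverters, a constant disturbance can be amplified by $e^{\sigma N}$.

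## 1 Introduction

Local droop control regulates the voltages of a distribution grid without a network model, but its voltage certificates deteriorate along the feeder [1,3]. To remove this effect, Pantazis and Chong [1] pass virtual droop states through a coordination matrix. Their basic design inverts the voltage sensitivity. Each inverter then sees a scalar loop, and the certificate no longer depends on its position. The cancellation uses the exact line reactances, which an operator rarely has. This paper determines how much error the design tolerates and which feature of the network sets the limit.

The analysis of local control rests on the symmetry and definiteness of the sensitivity matrix [4], as does its extension to collectively monotone controllers [5]. The product of the true sensitivity and an inexact inverse is in general not symmetric, so these arguments do not apply. Inverse sensitivities also appear in distributed feedback optimization [6], and inverse-based controllers are known to be fragile for ill-conditioned plants [9]. The closest work on model mismatch is [7], which gives sufficient matrix inequality tests for a specified plant and uncertainty set. Another approach learns the sensitivity online [8]. These works do not identify the largest admissible error or its dependence on the topology.

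### 1.1 Main Contributions

All results concern the linearized model and the decoupling design of Section 2. Robust stability is meant in the sense of Definition 1.

**(1) Exact tolerance of line feeders.** For the line topology of [1], the threshold valid for all lengths and reactance values is exactly $\sigma=1/\sqrt2$ (Theorem 1). A perturbation bound based on the condition number gives only order $1/N$ on a uniform feeder.

**(2) Tolerance of every radial topology.** On each tree, the worst-case tolerance is of order $1/\sqrt s$, where $s$ is its Horton–Strahler number (Theorem 2). Under a stronger condition on the errors, an explicit Lyapunov function covers nonlinear curves with unequal time constants (Theorem 3).

**(3) Certificates under mismatch.** A uniform voltage certificate survives when $\sigma$ is small compared with the inverse depth of the network. Beyond that scale, the voltage can grow exponentially along a stable feeder (Proposition 1).

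## 2 Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the modulus or Euclidean norm, $\mathrm j$ for the imaginary unit, and $\|z\|_\omega^2=\sum_i\omega_iz_i^2$. A real matrix $F$ is *diagonally stable* if $\Lambda F+F^\top\Lambda\succ0$ for some positive diagonal $\Lambda$. It is *D-unstable* if $DF$ has an eigenvalue with negative real part for some positive diagonal $D$.

### 2.2 Radial Network Model

The network is a tree rooted at the substation $0$. Feeders that meet only at the substation do not interact, so we let the substation have a single child, bus $1$. The leaves are the $N\ge2$ inverter buses. Line $v$ joins bus $v$ to its parent $v^-$, and $x_v>0$ is twice its reactance. Let $\mathcal P_i$ be the set of lines between the substation and bus $i$. The linearized DistFlow model [2] gives the squared voltage deviations at the inverters as
$$y=-Xq_g+\delta,\qquad X_{il}=\sum_{v\in\mathcal P_i\cap\mathcal P_l}x_v,$$
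where $q_g$ is the reactive power injection, $\delta$ is the disturbance, and $X\succ0$.

A *line feeder* is a trunk with $N$ connection points, each joined to one inverter by a service line. This is the network of [1, Section 2.2] with positive service reactances.

The designer knows the tree and uses values $\hat x_v>0$, which define $\hat X$.

**Assumption 1.** For every line, $x_v=(1+\epsilon_v)\hat x_v$ with $|\epsilon_v|\le\epsilon$, where $0<\epsilon<1$. □

The decoupling controller of [1, Section 4.1] is
$$q_g=\hat X^{-1}\operatorname{diag}(\alpha)z+\tilde q,\qquad T\dot z=-z+K(y),$$
with $\alpha_i>0$, $T=\operatorname{diag}(\tau_i)\succ0$ and a feedforward term $\tilde q$. As in [1], the command $q_g$ is applied without clipping. Absorbing $\alpha_i$ into $z_i$ and $K_i$ gives
$$T\dot z=-z+K(y),\qquad y=r-\Theta z,\qquad \Theta:=X\hat X^{-1},\tag{1}$$
where $r=\delta-X\tilde q$ is the residual disturbance. We call $\Theta$ a *mismatch matrix of level $\epsilon$*.

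**Assumption 2.** Each $K_i$ is bounded, vanishes at zero, and has difference quotients in $[0,g]$, where $g>0$. □

In the notation of [1], $g$ bounds the products $\alpha_id_i$, and Corollary 2 of that paper has $g<1$. The *effective mismatch* is
$$\sigma:=\frac{\epsilon g}{1+g}.$$

### 2.3 Problem Statement

**Definition 1.** Fix the tree, $g$ and $\epsilon$. The loop is *robustly stable* if the following hold for all positive $\hat x_v$ and all errors satisfying Assumption 1.

- (a) The matrix $-T^{-1}(I+D\Theta)$ is Hurwitz for every $T$ and every diagonal $D$ with entries in $[0,g]$.
- (b) If $T=\tau I$, then (1) has a globally exponentially stable equilibrium for every constant $r$ and every $K$ satisfying Assumption 2.

The loop is *destabilizable* if $-T^{-1}(I+g\Theta)$ has an eigenvalue with positive real part for some reactances, admissible errors and time constants. □

Our aim is to locate the boundary between these two cases. The eigenvalues of $\Theta$ are real and positive, so identical linear inverters are always stable. Any linear instability is therefore caused by heterogeneity.

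## 3 Stability Tests for the Mismatch Matrix

### 3.1 Reduction to a matrix property

Given inverter values $z$, let $f_v$ be the sum of $(\hat X^{-1}z)_i$ over the inverters at or below $v$. Define potentials by $z_0=u_0=0$ and
$$z_v=z_{v^-}+\hat x_vf_v,\qquad u_v=u_{v^-}+x_vf_v.\tag{2}$$
At the inverters, these equal $z$ and $u=\Theta z$.

**Lemma 1.** Under Assumptions 1 and 2, system (1) has exactly one equilibrium for each constant $r$. Moreover, the matrices in Definition 1(a) have no real nonnegative eigenvalue. □

*Proof:* For real $z\ne0$, take a line of least depth with nonzero flow. Both potentials vanish at its upper end. Following flows of the same sign down to an inverter $i$ gives $z_i(\Theta z)_i>0$.

On the other hand, a difference of two equilibria satisfies $z_i(\Theta z)_i\le0$ for all $i$. So does a real eigenvector with nonnegative eigenvalue. Both must therefore vanish. An equilibrium exists by Brouwer's theorem. ■

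Thus reactance errors can destabilize the loop only through oscillatory modes.

**Lemma 2.** Fix a tree.

1. If all mismatch matrices of level $\sigma$ are diagonally stable, the loop is robustly stable.
2. If one of them is D-unstable, the loop is destabilizable. □

*Proof:* See Appendix. ■

### 3.2 A martingale representation

We use the standard random path associated with a tree network [12]. Set $\chi_i=0$ at the inverters. For any other bus $v\ne0$, with children $v'$, set
$$\frac1{\chi_v}=\sum_{v'}\frac1{\hat x_{v'}+\chi_{v'}},\qquad p_{v'}=\frac{\chi_v}{\hat x_{v'}+\chi_{v'}}.$$
A path that starts at bus 1 and moves down with probabilities $p$ ends at inverter $i$ with a probability $\omega_i>0$.

Define $M_0=0$ and $M_v=z_v+\chi_vf_v$. By (2), $M_{v'}-z_v=(\hat x_{v'}+\chi_{v'})f_{v'}$. Consequently,
$$M_v=\sum_{v'}p_{v'}M_{v'}\quad(v\ne0\text{ not a leaf}),\qquad z_v=z_{v^-}+\frac{\hat x_v}{\hat x_v+\chi_v}(M_v-z_{v^-}).\tag{3}$$
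From bus 1 onward, $M$ is a martingale with terminal values $z_i$, and the potential $z_v$ follows it with a lag. Taking $z=\mathbf 1$ gives $f_{v'}=p_{v'}f_v$, so $\omega$ is proportional to $\hat X^{-1}\mathbf 1$.

### 3.3 Decomposition into extreme errors

Set
$$k=\sqrt{\frac{1+\sigma}{1-\sigma}},\qquad c=\frac{k+1/k}{2}=\frac1{\sqrt{1-\sigma^2}}.$$
The errors of level $\sigma$ are exactly those for which
$$\hat x_v=a_v+b_v/k,\qquad x_v=(1-\sigma)(a_v+kb_v)$$
with $a_v,b_v\ge0$, not both zero. Let $A_v$ and $B_v$ be the potentials with increments $a_vf_v$ and $b_vf_v$. Then
$$z_v=A_v+B_v/k,\qquad u_v=(1-\sigma)(A_v+kB_v).\tag{4}$$
For real or vector-valued flows, this gives
$$\langle z_v,u_v\rangle=(1-\sigma)Q(A_v,B_v),\qquad Q(A,B):=|A|^2+|B|^2+2c\langle A,B\rangle.\tag{5}$$

Unstable examples come from complex potentials. A *labelling* of a binary tree gives the root the pair $(1,1)$. The two children of a vertex labelled $(A,B)$ receive
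$$(A+\Delta,B)\quad\text{and}\quad(A,B-\lambda\Delta),$$
where $\Delta\in\mathbb C$ and $\lambda>0$ may depend on the vertex. In terms of $\rho=-A/B$ and $\eta=-\Delta/B$, the children have ratios
$$\rho+\eta\quad\text{and}\quad\frac{\rho}{1+\lambda\eta}.\tag{6}$$

For $\psi\in(\pi/2,\pi)$, let $\Gamma_\psi$ be the circular arc on which
$$\arg\frac{\rho-k}{\rho-1/k}=\psi.$$
This arc is invariant under $\rho\mapsto1/\bar\rho$. Let $\mathcal L_\psi$ be the open region between $\Gamma_\psi$ and the segment $[1/k,k]$. As $\psi\downarrow\pi/2$, these regions increase to the open upper half disc with that segment as diameter. Its radius is $\sigma/\sqrt{1-\sigma^2}$.

**Lemma 3.** Suppose that a binary tree has a labelling whose leaf ratios all lie on one arc $\Gamma_\psi$. Then every network containing a subdivision of this tree, with leaves at inverters, has a D-unstable mismatch matrix of level $\sigma$. □

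*Proof:* See Appendix. ■

## 4 Exact Tolerance of Line Feeders

**Theorem 1.** Consider (1) on a line feeder under Assumptions 1 and 2.

1. If $\sigma\le1/\sqrt2$, the loop is robustly stable for every $N$.
2. If $\sigma>1/\sqrt2$, the loop is destabilizable for all sufficiently large $N$. □

*Proof:* See Appendix. ■

Errors of up to $100/\sqrt2\approx70.7$ percent are therefore tolerated at every gain and every length. If $g\le1+\sqrt2$, which includes the regime of [1, Corollary 2], every $\epsilon<1$ is tolerated.

The same constant is sharp for equal time constants when the slopes are unrestricted. For $\epsilon>1/\sqrt2$, the proof gives a D-unstable $\Theta$ of level $\epsilon$. Then $-(I+tD\Theta)$ is unstable for a suitable $D$ and large $t$.

For comparison, the inequalities $-\epsilon\hat X\preceq X-\hat X\preceq\epsilon\hat X$ give $\|\Theta-I\|_2\le\epsilon\sqrt{\operatorname{cond}\hat X}$. On a uniform feeder, this bound grows like $\epsilon N$.

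## 5 Tolerance of Branched Networks

The Horton–Strahler number of a leaf is zero. For any other bus, it is the largest number among its children, increased by one if that value occurs at least twice. Let $s$ be its value at bus 1. Then $1\le s\le\log_2N$, and line feeders have $s=1$. By induction, the network contains a subdivision of the complete binary tree of depth $s$.

**Lemma 4.** For real $z$, let $V_i=\sum_{v\in\mathcal P_i}\hat x_v|f_v|$. Then $\|V\|_\omega\le3\sqrt s\,\|z\|_\omega$. In particular,
$$\|(\Theta-I)z\|_\omega\le3\sqrt s\,\epsilon\,\|z\|_\omega.\quad\square$$

*Proof:* See Appendix. ■

Related square-root bounds are known for decision trees [14] and for the variation of martingales [15]. The compensator step in our proof is classical [13].

**Theorem 2.** Consider (1) under Assumptions 1 and 2 on a tree with Horton–Strahler number $s$.

1. If $\sigma<3/(5\sqrt s)$, the loop is robustly stable.
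2. If $\sigma\ge5/\sqrt s$, the loop is destabilizable. □

*Proof:* See Appendix. ■

Since $s=\lfloor\log_2N\rfloor$ is attainable, the tolerance valid for all networks with $N$ inverters is of order $1/\sqrt{\log N}$. Part 2 is an asymptotic statement, as it applies only for $s\ge26$. It shows that no fixed positive gain and error level is tolerated on all trees.

The weights $\omega$ depend only on the designer's model. They also give a result for the fully heterogeneous nonlinear loop.

**Theorem 3.** Let Assumptions 1 and 2 hold. Set $\gamma=g/(1+g)$ if $g\le1$ and $\gamma=\sqrt g/2$ if $g>1$. Suppose that $3\sqrt s\,\gamma\epsilon<1$. For every $T$ and every bounded measurable $r(t)$, the difference $\zeta$ of two solutions of (1) satisfies
$$\frac12\frac{d}{dt}\sum_i\omega_i\tau_i\zeta_i^2\le-\mu\,(1-9s\gamma^2\epsilon^2)\,\|\zeta\|_\omega^2,\qquad\mu:=\min\Big\{1,\frac{1+g}2\Big\}.$$
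Hence any two solutions approach each other exponentially. □

*Proof:* Let $e=(I-\Theta)\zeta$. Then $\tau_i\dot\zeta_i=-\zeta_i+g_i(t)(e_i-\zeta_i)$ with $g_i(t)\in[0,g]$. We claim that
$$\tau_i\zeta_i\dot\zeta_i\le\mu(\gamma^2e_i^2-\zeta_i^2).$$
The left side is affine in $g_i$, so it suffices to check the endpoints. For $g_i=0$, use $\mu\le1$. For $g_i=g$, use $g^2=4\mu(1+g-\mu)\gamma^2$. Summing with weights $\omega_i$ and applying Lemma 4 proves the result. ■

For $g\le1$, the hypothesis reads $\sigma<1/(3\sqrt s)$. Its order is optimal by Theorem 2.

## 6 Voltage Certificates under Mismatch

Stability is governed by branching. We now show that uniform voltage bounds are governed by the depth $h=\max_i|\mathcal P_i|$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\ell>0$.

1. If $2h\sigma<1$, $z(0)=0$ and $|r_i(t)|\le\ell$ for all $i$ and $t$, then for every $T$,
$$|y_i(t)|\le\frac{1+2g}{1+g}\cdot\frac{\ell}{1-2h\sigma}\qquad\text{for all }i\text{ and }t\ge0.$$
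2. For every even $N$, there is a line feeder with admissible errors and curves whose equilibrium for $r=\ell\mathbf 1$ has $y_N>e^{\sigma N}\ell$. □

*Proof:* 1) By (3), $|z_v|\le\|z\|_\infty$ at every bus. Hence $\|(\Theta-I)z\|_\infty\le2h\epsilon\|z\|_\infty$. Define $\bar z$ by $(1+g)(1-2h\sigma)\bar z=g\ell$. On the face $z_i=\bar z$ of the box $\|z\|_\infty\le\bar z$,
$$y_i\le\ell-\bar z+2h\epsilon\bar z=\bar z/g,$$
so $\dot z_i\le0$. The opposite face is symmetric, and the box is forward invariant. On the box,
$$|y_i|\le\ell+(1+2h\epsilon)\bar z=(2+1/g)\bar z.$$

2) Give trunk line $i$ the error $(-1)^i\epsilon$, and first set the service reactances to zero. Let $K_i$ have slope $g$ for odd $i$ and slope $0$ for even $i$, on a sufficiently large interval. With $y_0=\ell$ and $z_0=0$, equation (2) gives
$$y_i-y_{i-1}=-\big(1+(-1)^i\epsilon\big)(z_i-z_{i-1}).$$
At equilibrium, $y_i=y_{i-1}/(1+g-g\epsilon)$ for odd $i$, and $y_i=(1+g+g\epsilon)y_{i-1}$ for even $i$. Thus
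$$y_N=\ell\Big(\frac{1+\sigma}{1-\sigma}\Big)^{N/2}>e^{\sigma N}\ell.$$
These linear equations are nonsingular, so the strict inequality persists for small positive service reactances. ■

**Example 1.** Take $g=1/2$, $\epsilon=0.15$, $N=100$ and equal time constants, so that $\sigma=0.05$. With an exact model and $z(0)=0$, [1, Corollary 2] certifies $|y_i|\le2\ell$. With the errors above, Theorem 1 still guarantees global convergence, but the limit has $y_N>148\,\ell$.

## 7 Conclusion

In the linearized model, reactance errors affect decoupling droop control in three different ways. They never destroy uniqueness of the equilibrium. They can destroy stability, at an effective mismatch of exactly $1/\sqrt2$ on long line feeders and of order $1/\sqrt s$ on trees. They can destroy uniform voltage certificates much earlier, beyond the scale of the inverse depth.

The stability thresholds are worst cases over reactance values. The unstable examples use strongly graded reactances, so a given feeder may tolerate more. For nonlinear curves with unequal time constants, we have proved global stability only under the condition of Theorem 3. The sharp constant for large $s$ and the tolerance of the sparse coordination matrices in [1, Section 5] remain open.

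## 8 Appendix

### Proof of Lemma 2

The matrix $\Theta_g=(I+g\Theta)/(1+g)$ is the mismatch matrix with errors $g\epsilon_v/(1+g)$. Every mismatch matrix of level $\sigma$ arises in this way. If $D\Theta_g$ has an eigenvalue with negative real part, choose $T=D^{-1}$. This proves part 2.

For part 1, let $\Lambda$ certify diagonal stability of $\Theta_g$, and hence of $\Theta+I/g$. If $0\prec D\preceq gI$, it also certifies $\Theta+D^{-1}$. Then $z^\top\Lambda TD^{-1}z$ is a strict Lyapunov function for the matrix in (a). A zero entry of $D$ splits off the eigenvalue $-1/\tau_i$, and the same argument applies to the remaining principal submatrix.

For (b), we use the classical Lur'e argument, as in [11]. Let $y^*$ be the equilibrium output, and set $\tilde y=y-y^*$ and $\kappa_i(\tilde y_i)=K_i(y_i)-K_i(y_i^*)$. Then $\tau\dot{\tilde y}=-\tilde y-\Theta\kappa$ and $\kappa_i\tilde y_i\ge\kappa_i^2/g$. Define
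$$U=\sum_i\Lambda_{ii}\int_0^{\tilde y_i}\kappa_i+\frac\nu2|\tilde y|^2.$$
For sufficiently small $\nu>0$,
$$\tau\dot U\le-\kappa^\top\Lambda(\Theta+I/g)\kappa-\nu|\tilde y|^2-\nu\tilde y^\top\Theta\kappa\le-\frac\nu2|\tilde y|^2.$$
The function $U$ lies between two positive multiples of $|\tilde y|^2$, and $\Theta$ is invertible. This proves (b). ■

### Proof of Lemma 3

Fix errors $\epsilon_v$ and arbitrary transition probabilities $p$ on the network. Given inverter values $z$, compute $M$ backward from the first relation in (3), with $M_0=0$. Define
$$(\Theta(p)z)_i=\sum_{v\in\mathcal P_i}(1+\epsilon_v)(M_v-M_{v^-}).$$

If $p>0$, choose $\hat x_v=t^{|\mathcal P_v|}/p_v$ with $p_1=1$, and let $t\downarrow0$. Then $\chi_v/\hat x_v\to0$, and the probabilities of Section 3.2 tend to $p$. By (3), the mismatch matrices tend to $\Theta(p)$. By continuity in $p$, the matrix $\Theta(p)$ is also a limit of mismatch matrices when some probabilities vanish.

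Convert the labelling into values $(z_v,u_v)$ by (4). The increments toward the two children of a vertex are
$$\Delta\,(1,1-\sigma)\quad\text{and}\quad-\frac{\lambda\Delta}{k}\,(1,1+\sigma).$$
Give these branches the errors $-\sigma$ and $\sigma$, and probabilities proportional to $\lambda/k$ and $1$. The values $z_v$ then form a martingale. At the root, $u/z=\sqrt{1-\sigma^2}$, so we give the path from the substation the admissible error $\sqrt{1-\sigma^2}-1$. Give zero probability and zero error to the lines leaving the subdivision, and choose the remaining data admissibly.

Now $\Theta(p)$ is block triangular, and its block on the labelled leaves maps $z$ to $u$. At each such leaf,
$$\frac{u_i}{z_i}=(1-\sigma)\frac{\rho_i-k}{\rho_i-1/k}$$
has argument $\psi$. With $D_{ii}=|z_i/u_i|$ on these leaves and $D_{ii}=1$ elsewhere, $D\Theta(p)$ has the eigenvalue $e^{\mathrm j\psi}$. Its real part is negative, and this persists for nearby matrices. ■

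### Proof of Theorem 1, part 1

By Lemma 2, it suffices to show that every mismatch matrix $\Theta$ of level $1/\sqrt2$ is diagonally stable. Thus $c=\sqrt2$.

Suppose that $\Theta$ is not diagonally stable. The convex cone $\{\Lambda\Theta+\Theta^\top\Lambda:\Lambda\succeq0\text{ diagonal}\}$ then contains no positive definite matrix. Separation gives a nonzero $Z\succeq0$ with $(\Theta Z)_{ii}\le0$ for all $i$. This is the alternative of [10].

Write $Z$ as the Gram matrix of vectors $z_i\in\mathbb R^N$, and apply (2) componentwise. By (5), we obtain vector flows, not all zero, with
$$Q(A_i,B_i)\le0\quad\text{at every inverter}.\tag{7}$$

For a pair $(A,B)$, define
$$Y_1=A+cB,\qquad Y_2=B+cA,\qquad\Phi=Q-2|A||B|.$$
Note that
$$Q=|Y_1|^2-|B|^2=|Y_2|^2-|A|^2,\qquad cY_1=Y_2+B.$$
Call the pair *good* if it is nonzero and $\Phi\ge0$. A good pair has $Q>0$. Call a vector $f$ *outgoing* at $(A,B)$ if
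$$|f-\lambda Y_1-\mu Y_2|<\lambda|B|+\mu|A|\quad\text{for some }\lambda,\mu\ge0.\tag{8}$$
We show that a good pair with an outgoing flow propagates along the whole feeder.

**Step 1: subtracting a service flow preserves (8).** Let $(A,B)$ be good, and suppose that $Q(A+af',B+bf')\le0$ with $a,b\ge0$ and $t=a+b>0$. Expanding and using $c\ge1$ gives
$$Q+2\langle f',aY_1+bY_2\rangle+t^2|f'|^2\le0.$$
Hence $Q+2t\langle f',Y_l\rangle+t^2|f'|^2\le0$ for $l=1$ or $l=2$. Equivalently,
$$|tf'+Y_1|\le|B|\quad\text{or}\quad|tf'+Y_2|\le|A|.$$
By the triangle inequality, $f-f'$ is outgoing whenever $f$ is.

**Step 2: if $(A,B)$ is good, $f$ is outgoing and $\langle f,B\rangle<0$, then (8) holds with $\lambda=0$.** Suppose that $\lambda>0$ in (8). Write $f=f_1+f_2$, where
$$f_1=\lambda(Y_1+|B|\xi),\qquad f_2=\mu(Y_2+|A|\xi),\qquad|\xi|<1.$$
Since $B\ne0$, we have $|f_1/\lambda-Y_1|<|B|$. Expanding the square gives $\langle f_1,Y_1\rangle>\sqrt Q\,|f_1|$. Similarly, $\langle f_2,Y_2\rangle\ge\sqrt Q\,|f_2|$. From $Y_2=cY_1-B$, we obtain
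$$\langle f_1,Y_2\rangle>c\sqrt Q\,|f_1|-\langle f_1,B\rangle.\tag{9}$$

First let $|A|\le|B|$. The condition $\Phi\ge0$ reads $2c\langle A,B\rangle\ge-(|A|-|B|)^2$. Therefore
$$\langle f_2,B\rangle\ge\mu\big(|B|^2+c\langle A,B\rangle-|A||B|\big)\ge\frac\mu2\big(|B|^2-|A|^2\big)\ge0.$$
Thus $\langle f_1,B\rangle<0$, and (9) gives
$$\langle f,Y_2\rangle>\sqrt Q\,(|f_1|+|f_2|)\ge\sqrt Q\,|f|.$$

Now let $|A|>|B|$, so that $Q\ge2|B|^2$. Let $d(\cdot)$ be the distance to the ray spanned by $B$. It is subadditive, is bounded by the norm, and satisfies $d(f)=|f|$. The Cauchy–Schwarz inequality gives
$$\sqrt Q\,d(f_1)+\langle f_1,B\rangle\le\sqrt{Q+|B|^2}\,|f_1|\le c\sqrt Q\,|f_1|.$$
Together with (9), this yields
$$\langle f,Y_2\rangle>\sqrt Q\,\big(d(f_1)+d(f_2)\big)\ge\sqrt Q\,|f|.$$

In both cases, $t=\sqrt Q/|f|$ satisfies $|tf-Y_2|<|A|$. This is (8) with $\lambda=0$ and $\mu=1/t$.

**Step 3: if $(A,B)$ is good and $f$ is outgoing, the same holds at $(A+af,B+bf)$ for all $a,b\ge0$.** By symmetry and composition, it suffices to consider $B_t=B+tf$ with $t\ge0$.

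If $\langle f,B\rangle\ge0$, then $|B_t|\ge|B|$. Otherwise, Step 2 allows $\lambda=0$. In either case, $\lambda|B_t|\ge\lambda|B|$. Writing $Y_l(t)$ for the vectors at $(A,B_t)$, we have
$$\big(1+(c\lambda+\mu)t\big)f-\lambda Y_1(t)-\mu Y_2(t)=f-\lambda Y_1-\mu Y_2.$$
So $f$ is outgoing at $(A,B_t)$ for every $t\ge0$. In particular, this pair is nonzero.

It remains to show that $\Phi(A,B_t)$ has positive derivative at each of its zeros. At a zero, both vectors are nonzero. Rename $B_t$ as $B$, and scale so that $|B|=1$ and $|A|=\nu>0$. Then $2c\langle A,B\rangle=-(1-\nu)^2$. The derivative is $2\langle P,f\rangle$, where $P=Y_2-\nu B$. Direct computation gives
$$|P|^2=\nu(1+\nu^2),\qquad\langle P,Y_2\rangle=\frac{\nu(3+\nu^2)}2,\qquad\langle P,Y_1\rangle=\frac{1+3\nu-\nu^2+\nu^3}{2\sqrt2}.$$
Both inner products are positive, and
$$(3+\nu^2)^2-4\nu(1+\nu^2)=(\nu-1)^4+8,$$
$$(1+3\nu-\nu^2+\nu^3)^2-8\nu(1+\nu^2)=(\nu-1)^6+4\nu(1+\nu^2)(\nu-1)^2.$$
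Hence $\langle P,Y_2\rangle\ge|P||A|$ and $\langle P,Y_1\rangle\ge|P||B|$. Since $P\ne0$, the strict inequality (8) gives $\langle P,f\rangle>0$.

**Step 4: induction along the feeder.** Suppose that the first trunk flow is zero. Then the first connection point has the zero pair, and (7) forces its service flow to vanish. Repeating this argument makes all flows zero, which is excluded.

So the first trunk flow $f$ is nonzero. The pair $(a_1f,b_1f)$ at the first connection point is good. The flow $f$ is outgoing there, because it is a positive multiple of $Y_1+Y_2$.

At each connection point except the last, apply Step 1 to the service line, using (7), and then Step 3 to the next trunk line. At the last connection point, apply Step 3 to the service line. The pair at inverter $N$ is then good, which contradicts (7). ■

### Proof of Theorem 1, part 2

For $\sigma>1/\sqrt2$, the half disc of Section 3.3 has radius greater than one. Choose $\psi$ and $\rho_*\in\Gamma_\psi$ with $\operatorname{Im}\rho_*>1$.

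We build a labelled trunk from $\rho=-1$ by alternating two instances of (6), with a small step $t>0$.

- Taking $\eta=\rho_*-\rho$ and $\lambda=t$ creates a leaf at $\rho_*$. The trunk continues at $\rho/(1+t(\rho_*-\rho))$.
- Taking $\eta=t(\bar\rho_*\rho-1)$ and $\lambda=1/t$ creates a leaf at $1/\bar\rho_*\in\Gamma_\psi$. The trunk continues at $\rho+t(\bar\rho_*\rho-1)$.

Up to $O(t^2)$, the two moves together form an Euler step for
$$\dot\rho=\rho^2-2\mathrm j(\operatorname{Im}\rho_*)\rho-1.$$
Its solution from $-1$ is $e^{\mathrm j\varphi}$, where $\varphi(0)=\pi$ and
$$\dot\varphi=2(\sin\varphi-\operatorname{Im}\rho_*)<0.$$
This solution runs along the upper unit semicircle and enters $\mathcal L_\psi$ before it meets $[1/k,k]$.

Interpolate the discrete trunk continuously by shortening the current move. For small $t$, it stays close to this part of the semicircle, so it crosses $\Gamma_\psi$. Stop at the first crossing and make that vertex the last leaf.

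All leaf ratios now lie on $\Gamma_\psi$. Every sufficiently long line feeder contains a subdivision of the resulting tree, so Lemmas 3 and 2 apply. ■

### Proof of Lemma 4

By (3),
$$|z_v-z_{v^-}|+|M_v-z_v|=|M_v-z_{v^-}|\le|M_v-M_{v^-}|+|M_{v^-}-z_{v^-}|.$$
Summing along a path gives $V_i\le\sum_{v\in\mathcal P_i}|M_v-M_{v^-}|$.

At each bus that is not a leaf, choose one child with the largest Horton–Strahler number and call its line *heavy*. In particular, line 1 is heavy. The other lines are *light*. The number decreases along each light line, so a path contains at most $s$ of them.

Let $d_n$ be the increments of $M$ along the random path, continued by zero after it ends. The first increment is deterministic, and orthogonality gives $\mathbb E\sum_nd_n^2=\|z\|_\omega^2$.

Let $L$ and $J$ be the sums of $|d_n|$ over the heavy and light lines, and let $L_n$ be the partial sums of $L$. For $n\ge2$, the increment has conditional mean zero, and only one child is heavy. Hence
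$$\mathbb E\big[|d_n|\mathbf 1_{\rm heavy}\mid\text{past}\big]\le\mathbb E\big[|d_n|\mathbf 1_{\rm light}\mid\text{past}\big].$$
Since $L_0=0$ and $L_{n-1}\le L$ is determined by the past,
$$\mathbb EL^2=\mathbb E\sum_{\rm heavy}d_n^2+2\,\mathbb E\sum_{\rm heavy}L_{n-1}|d_n|\le\mathbb E\sum_{\rm heavy}d_n^2+2\,\mathbb E[LJ].$$
Also, $J^2\le s\sum_{\rm light}d_n^2$. Therefore both $\mathbb E(L-J)^2$ and $\mathbb EJ^2$ are at most $s\|z\|_\omega^2$.

The first claim follows from $V\le(L-J)+2J$ and the triangle inequality. The second follows from $|u_i-z_i|\le\epsilon V_i$. ■

### Proof of Theorem 2

**Part 1.** Take a mismatch matrix of level $\sigma$. Apply Lemma 4 to the network with line values $a_v+b_v$, and let $\omega$ denote its weights. Since $|a_v-b_v|\le a_v+b_v$, the inverter potentials satisfy
$$\|A-B\|_\omega\le3\sqrt s\,\|A+B\|_\omega.$$
Moreover, $A+B\ne0$ when $z\ne0$, and
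$$2Q=(c+1)(A+B)^2-(c-1)(A-B)^2.$$
By (5), $\sum_i\omega_iz_iu_i>0$ for all $z\ne0$ whenever $9s(c-1)<c+1$. This condition is equivalent to $\sigma<6\sqrt s/(9s+1)$, which follows from $\sigma<3/(5\sqrt s)$. Lemma 2 applies.

**Part 2.** We label the complete binary tree of depth $s$. Use the coordinate
$$w=\frac{A+B}{A-B}=\frac{\rho-1}{\rho+1}.$$
The half disc of Section 3.3 becomes $\{|w|<\vartheta,\ \operatorname{Im}w>0\}$, where $\vartheta=(k-1)/(k+1)>\sigma/2$.

With $\lambda=1$, the children of $(A+B,A-B)$ are $(A+B\pm\Delta,A-B+\Delta)$. Thus a vertex with $w=m/(1-e)$ and $m\ne0$ can be given children with $w=m\pm e$.

Let $\mathcal D_n$ be the closed disc with centre $\mathrm j\sqrt{2/n}$ and radius $1/\sqrt n$. The root has $w=\infty$, and it can be given the children $\mathrm j\sqrt2\pm1\in\mathcal D_1$.

We claim that, for $n\ge2$, every point of $\mathcal D_{n-1}$ can be given two children in $\mathcal D_n$. Put $\beta=\sqrt{1-1/n}$. For $|\zeta|\le1$, set
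$$m=\frac{\mathrm j(\sqrt2+\beta\zeta)}{\sqrt n},\qquad e=\frac\zeta n.$$
Then $m\pm e\in\mathcal D_n$, because $|\mathrm j\beta\pm n^{-1/2}|=1$. The parent is
$$\frac m{1-e}=\frac{\mathrm j}{\sqrt{n-1}}\cdot\frac{\beta(\sqrt2+\beta\zeta)}{1-\zeta/n}.$$
The last factor is a real Möbius map with its pole outside the unit disc. It maps that disc onto the disc with diameter
$$\Big[\frac\beta{\sqrt2+\beta},\ \frac{\sqrt2+\beta}\beta\Big]\supset[\sqrt2-1,\sqrt2+1].$$
The possible parents therefore cover $\mathcal D_{n-1}$, which proves the claim.

We can thus place all vertices of depth $s-1$ in $\mathcal D_{s-1}$. The inequalities $5/\sqrt s\le\sigma<1$ give $s\ge26$ and
$$\vartheta>\frac{5}{2\sqrt s}>\frac{1+\sqrt2}{\sqrt{s-1}}.$$
So these finitely many vertices lie in the open half disc. Their ratios $\rho$ then lie in one region $\mathcal L_\psi$.

For each such $\rho$, choose a real $\eta>0$ with $\rho+\eta\in\Gamma_\psi$. Then choose $\lambda>0$ with $\rho/(1+\lambda\eta)\in\Gamma_\psi$. Both choices exist, because the horizontal ray from $\rho$ and the segment from $\rho$ to zero leave $\mathcal L_\psi$ at positive height.

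By (6), this last split puts all leaves of depth $s$ on $\Gamma_\psi$. Lemmas 3 and 2 complete the proof. ■
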